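\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\asm}[1]{\medskip\noindent\textbf{Assumption #1.}}

\begin{document}

\title{Sharp Bounds on the Precision Cost of\\ Heterogeneity-Robust Event Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much precision is lost when an event study lets treatment effects differ across adoption cohorts and covariates? This paper compares the semiparametric efficiency bound under unrestricted heterogeneity with the bound in the model behind the dynamic two-way fixed effects (TWFE) regression, at distributions where that model is correct. Suppose outcome changes have a stationary covariance that is common to all cohorts and covariate values, and that the never-treated share is at least $p$ at every covariate value. At horizons observed for all treated cohorts, the ratio of the two bounds is at most $(1+p)^2/(4p)$, for any number of periods and cohorts. This holds under post-treatment parallel trends. It also holds under parallel trends in all periods if outcome changes follow an autoregression whose lags are observed before the first adoption. The constant is sharp. Without covariates it also bounds, in finite samples, the variance of the Sun--Abraham and Callaway--Sant'Anna estimator relative to TWFE: with 40\% of units never treated, the standard deviation is at most 11\% larger. The efficiency comparison rests on a sharp inequality that needs neither stationarity nor homoskedasticity, and it extends, with larger constants, to heteroskedastic errors, short pre-treatment periods and unbalanced horizons.
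\end{abstract}

\section{Introduction}

Under staggered adoption, the coefficients of a two-way fixed effects (TWFE) event study (ES) regression mix effects from different horizons unless all cohorts share one effect path (Sun and Abraham, 2021). Heterogeneity-robust Difference-in-Differences (DiD) estimators avoid this, but reanalyses of published work find that they are often less precise (Chiu, Lan, Liu and Xu, 2023; Hull, 2026).

Chen, Sant'Anna and Xie (2025), henceforth CSX, pose as an open question whether such flexibility must cost a meaningful amount of power relative to TWFE. They derive the semiparametric efficiency bound under unrestricted heterogeneity, which makes the question precise. What remains is to compare that bound with the best that can be done by a researcher who correctly assumes homogeneous effects. I call the ratio of the two efficiency bounds the \emph{price} of heterogeneity robustness.

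In this paper I (a) separate the price into a part that would remain if time effects were known and a part due to estimating them, (b) find the exact worst case for standard event studies, (c) show that the usual robust estimator meets the same bound in finite samples, and (d) give design-specific results that stay informative when few units are never treated.

The central constant is
\[
\kappa(p)=\frac{(1+p)^2}{4p},
\]
where $p$ is a lower bound on the never-treated share given covariates. Suppose outcome changes have a common stationary covariance, and consider horizons at which every treated cohort is observed. Under post-treatment parallel trends the price is at most $\kappa(p)$, whatever the autocorrelations, adoption dates and cohort sizes. The same is true under parallel trends in all periods, provided every cohort has enough pre-treatment data to form the best linear forecast of its errors. In both cases there are designs with random-walk errors whose price approaches $\kappa(p)$. In this setting, then, robustness raises the best attainable standard error by at most about 6\% when half the units are never treated, and by at most 25\% when a quarter are. When a tenth are, there are designs in which the increase approaches 74\%, and no regular estimator avoids it.

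The constant is small because two effects offset each other. A robust estimator is noisy when the errors of the never-treated group fail to average out across the cohorts' event windows. This happens when those windows are highly correlated. But in that case comparisons among treated cohorts, which are the source of TWFE's advantage, carry little information.

Section 2 sets out the models. Section 3 bounds the price and proves sharpness. Section 4 gives the finite-sample comparison, and Section 5 concludes. All proofs are in the Appendix.

\medskip
\noindent\textbf{Related Literature:} Efficient robust estimators are derived by Borusyak, Jaravel and Spiess (2024) for spherical errors, by Harmon (2023) for random-walk errors, and by CSX in general. Kennedy-Shaffer (2024) computes minimum-variance estimators under several homogeneity assumptions for a given design and working covariance. That pooling cohorts improves precision when they share a path is known; see, for example, arXiv:2612.31780. Armstrong, Kline and Sun (2025), Lal (2025) and Kwon and Sun (2026) offer ways to choose between, or combine, restricted and robust estimators. Goldsmith-Pinkham, Hull and Koles\'ar (2024) study the most precisely estimable contamination-free averages under unconfoundedness. I am not aware of an earlier sharp bound on the price for event studies that is uniform over staggered designs.

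The constant $\kappa$ is Kantorovich's. It bounds the loss from misweighting a mean (Tukey, 1948) and the inefficiency of least squares (Bloomfield and Watson, 1975). Lemma \ref{lem:angle} below is Wielandt's inequality (Horn and Johnson, 2013, Section 7.4), restated for a ratio of efficiency bounds. The new steps are to show that the never-treated share acts as a condition number, that stationarity and balance remove the rest of the price, and that staggered designs attain the resulting bound.

\section{Setup, target parameters, and the price of robustness}

I use the framework of CSX. There are $T$ periods and an absorbing binary treatment. A unit is first treated in period $G\in\{2,\dots,T,\infty\}$ and has pre-treatment covariates $X$. Its potential outcomes are $Y_t(g)$, and $Y_t=Y_t(G)$ is observed. Write $\pi_g=\P(G=g)$, $p_g(X)=\P(G=g\mid X)$ and $q=\P(G<\infty)>0$. Sums over $g$ run over cohorts with $\pi_g>0$. The first and last adoption dates are $g_{\min}$ and $g_{\max}$. Let
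\[
Z_t=Y_t-Y_{t-1},\qquad Z=(Z_2,\dots,Z_T)',\qquad \varepsilon=Z-\E[Z\mid G,X],\qquad \Gamma(G,X)=\Var(Z\mid G,X).
\]
The next three assumptions are maintained throughout.

\asm{S (Sampling)} The data are i.i.d.\ draws of $(Y_1,\dots,Y_T,G,X)$, and $Z$ is square integrable. The moment $\E[|\varepsilon|^4\mid G,X]$ is bounded, and the eigenvalues of $\Gamma(G,X)$ are bounded away from zero.

\asm{O (Overlap)} $p_\infty(X)\ge p>0$ a.s. Without covariates, $p=\pi_\infty=1-q$.

\asm{NA (No anticipation)} $\E[Y_t(g)-Y_t(\infty)\mid G=g,X]=0$ for $t<g$.

\subsection{Event study parameters}

Let $ATT(g,t)=\E[Y_t(g)-Y_t(\infty)\mid G=g]$. For a horizon $e\ge0$ with $q_e=\P(G+e\le T)>0$, let
\[
ES(e)=\E[ATT(G,G+e)\mid G+e\le T].
\]
The target is $\psi=\sum_e c_e\,ES(e)$ for fixed coefficients $c\ne0$. A horizon is \emph{balanced} if $q_e=q$, that is, if $e\le T-g_{\max}$. Horizon $0$ is always balanced.

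\subsection{Heterogeneous and homogeneous models}

I consider both parallel trends assumptions of CSX.

\asm{PT-Post} For every treated cohort $g$ and every $t\ge g$,
\[
\E[Y_t(\infty)-Y_{t-1}(\infty)\mid G=g,X]=\E[Y_t(\infty)-Y_{t-1}(\infty)\mid G=\infty,X].
\]

\asm{PT-All} The same equality holds for every $t\ge2$.

\medskip
Decompose the mean outcome change as
\[
\E[Z\mid G,X]=\lambda(X)+\tau(G,X),\qquad \tau(\infty,X)=0.
\]
The time effects $\lambda$ are unrestricted. Under either assumption, $\psi=\ell(\tau)$, where
\[
\ell(\tau)=\sum_e c_e\,\E\Big[\sum_{t=G}^{G+e}\tau_t(G,X)\,\Big|\,G+e\le T\Big].
\]
Under PT-Post, $\tau$ ranges over the space $\cT_{\rm post}$ of all square-integrable functions that vanish at $G=\infty$. Under PT-All it ranges over the subspace $\cT_{\rm all}$ in which $\tau_t(g,X)=0$ for $t<g$. There are no other restrictions on observables (CSX, Lemma 3.2 and Corollary 3.2).

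Effects are \emph{homogeneous} if $\tau_t(g,X)=\theta_{t-g}$ for all treated cohorts and some numbers $\theta_j$. Call this space $\cH_{\rm post}$, and let $\cH_{\rm all}=\cH_{\rm post}\cap\cT_{\rm all}$. The model $\cH_{\rm post}$ is the dynamic TWFE specification
\begin{equation}\label{eq:twfe}
Y_{it}=\alpha_i+\delta_t(X_i)+\sum_{j\ne-1}\beta_j\,1\{t-G_i=j\}+\text{error}_{it},
\end{equation}
with $\theta_j=\beta_j-\beta_{j-1}$ and $\beta_{-1}=0$. The model $\cH_{\rm all}$ is the same specification without leads. I write $(\cT,\cH)$ for either pair of spaces.

Fix a distribution $P$ with $\tau\in\cH$, so that the restrictive model is correct. For $\cS\in\{\cT,\cH\}$, let $V(\cS)$ be the efficiency bound for $\psi$ at $P$ in the model that imposes $\tau\in\cS$. Thus $V(\cT)$ is the bound studied by CSX. The price of robustness is
\[
R=V(\cT)/V(\cH)\ \ge1.
\]
It is the factor by which the sample must grow for an efficient robust test to match the local power of an efficient test that uses homogeneity.

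\section{Bounds on the price of robustness}

The comparison is easiest when both bounds are written as a supremum over directions. The following form is standard for conditional mean models (Chamberlain, 1992).

\begin{lemma}\label{lem:bound}
For $\cS\in\{\cT,\cH\}$,
\[
V(\cS)=\sup_{0\ne\tau\in\cS}\frac{\ell(\tau)^2}{I(\tau)},\qquad I(\tau)=\inf_{\lambda}\E\big[(\lambda+\tau)'\Gamma^{-1}(\lambda+\tau)\big],
\]
where the infimum is over square-integrable functions of $X$. If the time effects are known, the same formula holds with $\E[\tau'\Gamma^{-1}\tau]$ in place of $I(\tau)$.
\end{lemma}

\subsection{Unrestricted covariances}

Let $R_0$ be the price when time effects are known. Comparison groups then play no role, so $R_0$ measures only the gain from pooling treated units differently than the target does. Let $p_*\in(0,1)$ be the largest number such that
\[
p_\infty(X)\,\Gamma(\infty,X)^{-1}\ \succeq\ p_*\sum_{g}p_g(X)\,\Gamma(g,X)^{-1}\quad\text{a.s.},
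\]
where the sum includes $g=\infty$. This is the never-treated share of precision. If $\Gamma$ does not depend on $G$, then $p_*\ge p$.

The function $\kappa$ decreases from $\infty$ to $1$ on $(0,1]$. For $x\in(0,1]$ and $r\ge1$, define
\[
K(x,r)=\kappa\big(x\,\kappa^{-1}(r)\big)=\frac{\big[(1+x)\sqrt r+(1-x)\sqrt{r-1}\,\big]^2}{4x}.
\]
It is increasing in $r$, with $K(x,1)=\kappa(x)$ and $K(1,r)=r$.

\begin{theorem}\label{thm:general}
Under PT-Post or PT-All, for every design and every target $\psi$,
\[
R\le K(p_*,R_0).
\]
\end{theorem}

The covariance here may vary freely with time, cohort and covariates. The theorem limits what a restrictive estimator can gain from using treated cohorts as controls for one another. The number of periods and cohorts matters only through $p_*$ and $R_0$.

\subsection{Stationary and nearly stationary covariances}

To bound $R_0$ one needs to relate the noise faced by different cohorts at the same event time.

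\asm{ST($h$)} There is a mean-zero covariance-stationary sequence $(\eta_t)_{t\in\mathbb Z}$, with positive innovation variance, such that $\Gamma_0=\Var\big((\eta_2,\dots,\eta_T)'\big)$ satisfies
\[
\Gamma_0\preceq\Gamma(G,X)\preceq h\,\Gamma_0\quad\text{a.s.}
\]

With $h=1$, outcome changes have a common stationary covariance. Any positive definite Toeplitz matrix is allowed, since each is the covariance of an autoregression. This covers errors in levels that are white noise, ARMA, random walks, or independent sums of these. A value $h>1$ allows heteroskedasticity and nonstationarity, and Assumption S implies ST($h$) for some finite $h$.

Let $\xi_0=\sum_ec_e(\eta_0+\dots+\eta_e)$ be the noise in the target contrast. For $1\le k\le\infty$, let $\xi_k$ be the residual from projecting $\xi_0$ on the $k$ preceding changes $\eta_{-1},\eta_{-2},\dots$. Put $v_k=\Var(\xi_k)$, so that $v_k\downarrow v_\infty>0$. Cohort $g$ has $g-2$ pre-treatment changes with which to form this forecast.

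\begin{theorem}\label{thm:es}
Let ST($h$) hold. Suppose $q_e$ takes the same value $q_c$ at all horizons with $c_e\ne0$, and let $e$ be any of them. Then $R\le K(p/h,\,r)$, where
\[
r=\frac{q}{q_c}\quad\text{under PT-Post},\qquad\qquad
r=\frac{q}{q_c}\cdot\frac{\E[v_{G-2}\mid G+e\le T]}{v_\infty}\quad\text{under PT-All}.
\]
\end{theorem}

The theorem covers each $ES(e)$ on its own, as well as any combination of balanced horizons. Its leading case is $r=1$.

\begin{corollary}\label{cor:main}
Let ST($h$) hold, and let $\psi$ involve only balanced horizons. Assume either PT-Post, or PT-All with $\eta$ an autoregression of order at most $g_{\min}-2$. Then
\[
R\le\kappa(p/h)=\frac{(h+p)^2}{4hp}.
\]
In particular, $R\le(1+p)^2/(4p)$ when $h=1$.
\end{corollary}

For any other $\eta$, balanced horizons under PT-All have $r\le v_{g_{\min}-2}/v_\infty$. This tends to one as the pre-treatment period lengthens, uniformly over the rest of the design. Table \ref{tab} reports the bound in Corollary \ref{cor:main}.

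\begin{table}[ht]
\centering
\caption{Largest ratio of efficient standard errors, $\sqrt{\kappa(p/h)}$}\label{tab}
\begin{tabular}{lccccc}
\toprule
Never-treated share $p$ & 0.10 & 0.25 & 0.40 & 0.50 & 0.75\\
\midrule
$h=1$ & 1.74 & 1.25 & 1.11 & 1.06 & 1.01\\
$h=2$ & 2.35 & 1.59 & 1.34 & 1.25 & 1.12\\
\bottomrule
\end{tabular}
\end{table}

The next result shows that these constants cannot be improved.

\begin{theorem}\label{thm:sharp}
Fix $p\in(0,1)$. Each statement holds under both PT-Post and PT-All.
\begin{enumerate}
\item[(a)] For every $e\ge0$ there are designs without covariates, with $\Gamma$ the identity and $e$ balanced, along which the price of $ES(e)$ tends to $\kappa(p)$.
\item[(b)] For every $h\ge1$ there are two-period designs with a binary covariate that satisfy ST($h$), $p_*=p$ and $R_0=\kappa(1/h)$, along which $R\to\kappa(p/h)$. Hence Corollary \ref{cor:main} is sharp for every $(p,h)$, and Theorem \ref{thm:general} is sharp for every $(p_*,R_0)$.
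\item[(c)] For every $q_c\in(0,q)$, where $q=1-p$, there are designs without covariates, with $\Gamma$ the identity and $q_e=q_c$, along which the price of $ES(e)$ has lower limit at least $pq/q_c$.
\end{enumerate}
\end{theorem}

The design in (a) has many small early cohorts followed by one large cohort. A robust estimator can compare the large cohort only with the never treated. Under homogeneity the early cohorts become almost perfect additional controls. Part (c) shows that the factor $q/q_c$ in Theorem \ref{thm:es} has the right order for fixed $p$. I do not claim that Theorem \ref{thm:es} is sharp when $r>1$.

\begin{remark}
Any model between $\cH$ and $\cT$, such as homogeneity across cohorts but not covariates, has a smaller price, so the bounds apply to it too. Static TWFE and binned event studies also restrict how effects evolve with the horizon. Theorem \ref{thm:es} does not bound the gain from those further restrictions.
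\end{remark}

\subsection{Design-specific results}

This subsection assumes PT-All, ST($1$) and no covariates. When $p$ is small, $\kappa(p)$ is large, because $ES(e)$ may put heavy weight on a cohort that has few controls. Other nonnegative cohort weights can remove the dependence on $p$.

Call a pair of cohorts $(g,g')$ \emph{clean} at horizon $e$ if $g+e\le T$ and $g'>g+e$. Allowing $g'=\infty$, define
\[
C_e=\sum_{\rm clean}\pi_g\pi_{g'},\qquad s_e=\frac{C_e}{\sum_{g<g'}\pi_g\pi_{g'}},\qquad
ES^\circ(e)=\frac1{C_e}\sum_{\rm clean}\pi_g\pi_{g'}\,ATT(g,g+e).
\]
Thus $s_e$ is the share of between-cohort pairs that are clean. The parameter $ES^\circ(e)$ is a convex average of horizon-$e$ effects, and it equals $ES(e)$ under homogeneity.

\begin{theorem}\label{thm:pairs}
Under PT-All and ST($1$), without covariates, the price of $ES^\circ(e)$ is at most
\[
\frac{v_{g_{\min}-2}}{v_\infty}\Big(\frac4{s_e}-2\Big),
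\]
where $v_k$ is computed for the single horizon $e$. Since $s_0=1$, the price of $ES^\circ(0)$ is at most $2$ for every $p$ when $\eta$ is an autoregression of order at most $g_{\min}-2$. No choice of convex cohort weights gives a constant below $2$ for all such designs.
\end{theorem}

With autoregressive changes and a long follow-up, the price of any given design can be computed exactly. Let $\omega_g=\pi_g/q$. On the unit circle put $f(x)=q-|\sum_{g<\infty}\pi_gx^g|^2$, which is at least $pq$. By the Fej\'er--Riesz theorem, $f=|F|^2$ for a real polynomial $F$ with no zeros in the closed unit disc. Write $1/F(x)=\sum_{j\ge0}\gamma_jx^j$.

\begin{theorem}\label{thm:exact}
Assume PT-All and ST($1$), without covariates. Let $\eta$ be an autoregression of order at most $g_{\min}-2$, scaled so that its innovations $\zeta_t$ have variance one. Let $\psi$ involve only balanced horizons, and write $\xi_\infty=\sum_{j\ge0}d_j\zeta_j$, a finite sum. Then
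\[
V(\cT)=\frac1q\sum_jd_j^2+\sum_{t\le T}\frac{\big(\sum_{g\le t}\omega_gd_{t-g}\big)^2}{\P(G>t)},\qquad
\lim_{T\to\infty}V(\cH)=\sum_{i\ge0}\Big(\sum_{j\ge i}d_j\gamma_{j-i}\Big)^2,
\]
where the limit keeps the cohorts and the target fixed.
\end{theorem}

For $ES(0)$ the second expression is the reciprocal of the geometric mean of $f$. For example, with two treated cohorts of equal size the limiting price of $ES(0)$ is
\[
\Big(1+\frac{q}{2(1+p)}+\frac q{4p}\Big)\frac{(1+\sqrt p)^2}{4}.
\]
At $p=0.4$ this equals $1.06$, against the worst case $\kappa(0.4)=1.225$.

\section{A finite-sample comparison with TWFE}

The bound $\kappa(p)$ can be met without estimating any weights. Suppose there are no covariates. Condition on the cohort labels, and let $\pi_g$, $p$ and $q$ denote sample shares. With $\bar Y_{g,t}$ and $\bar Z_g$ the cohort means, the estimator of Sun and Abraham (2021) and Callaway and Sant'Anna (2021) at a balanced horizon, using never-treated controls, is
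\[
\widehat{ES}(e)=\sum_{g<\infty}\frac{\pi_g}{q}\Big[(\bar Y_{g,g+e}-\bar Y_{g,g-1})-(\bar Y_{\infty,g+e}-\bar Y_{\infty,g-1})\Big].
\]
Let $\widehat\psi=\sum_ec_e\widehat{ES}(e)$. Write $\xi_k^{(g)}$ for $\xi_k$ shifted forward by $g$ periods, and define
\[
z=\sum_{g,g'<\infty}\frac{\pi_g\pi_{g'}}{q^2}\operatorname{Corr}\big(\xi_0^{(g)},\xi_0^{(g')}\big)\ \in[0,1].
\]
This is the average correlation between the cohorts' event windows.

\begin{theorem}\label{thm:finite}
Let ST($1$) hold, without covariates, and let $\psi$ involve only balanced horizons. Let $\widetilde\psi=\sum_gu_g'\bar Z_g$ have nonrandom weights and be unbiased for $\psi$ whenever \eqref{eq:twfe} is correctly specified. Then, for all cohort sizes and whether or not mean effects are homogeneous,
\[
\frac{\Var(\widehat\psi)}{\Var(\widetilde\psi)}\ \le\ 1+\frac{(1-p)^2}{p}\,z(1-z)\ \le\ \kappa(p).
\]
In particular, if $\widehat\beta$ collects the least squares coefficients of \eqref{eq:twfe} at the balanced horizons, then
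\[
\Var(\widehat{ES})\preceq\kappa(p)\,\Var(\widehat\beta).
\]
The constant in this last inequality is sharp, even when the errors in levels are i.i.d.
\end{theorem}

The number $z$ can be estimated from the never-treated units. It tells the researcher how much could at most be gained by switching to least squares, or to generalized least squares with a fixed working covariance, in \eqref{eq:twfe}. The possible gain vanishes both when the event windows are perfectly correlated and when their average correlation is zero.

\begin{remark}
The bound survives random unit-level effects. Add to the outcome changes of treated units a component that is uncorrelated with the rest of the error and has the same covariance $\Omega$, in event time, for all treated cohorts. Let $\tilde u_g$ be $u_g$ indexed by event time. The added variance is proportional to $\sum_{g<\infty}\tilde u_g'\Omega\tilde u_g/\pi_g$. Unbiasedness fixes $\sum_{g<\infty}\tilde u_g$, so by convexity the added variance is smallest when $\tilde u_g\propto\pi_g$, as it is for $\widehat\psi$.
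\end{remark}

\section{Conclusion}

For event studies at balanced horizons with a common stationary covariance, the worst-case price of heterogeneity robustness is exactly $(1+p)^2/(4p)$. Under parallel trends in all periods this also requires enough pre-treatment data. The price is modest unless never-treated units are scarce.

This helps in reading empirical comparisons. Suppose the standard errors of $\widehat{ES}$ exceed those from the fully dynamic TWFE regression by much more than $(1+p)/(2\sqrt p)$. Then the explanation must lie in unbalanced horizons, in heteroskedastic, nonstationary or cross-sectionally dependent errors, or in noise in the estimated standard errors. The exact worst case at unbalanced horizons remains open.

\appendix
\section{Proofs}

\textbf{Notation:} For $y\in\mathbb R^{T-1}$ write $|y|_0^2=y'\Gamma_0^{-1}y$. Set $\xi_k^{(\infty)}=0$.

\begin{proof}[Proof of Lemma \ref{lem:bound}]
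The bound is the supremum of the Cram\'er--Rao bounds over one-dimensional submodels. As usual, take submodels with density $(1+us_1)(1+us_2)$ relative to $P$. Here $s_1$ is a bounded mean-zero function of $(G,X)$, and $s_2$ is bounded with $\E[s_2\mid G,X]=0$.

Along such a path, $\E[Z\mid G,X]$ moves by $u\mu$, where $\mu=\E[\varepsilon s_2\mid G,X]$. The path stays in the model exactly when $\mu=\lambda+\tau$ for some $\tau\in\cS$. Effects are homogeneous at $P$, so changing the law of $(G,X)$ has no first-order effect on $\psi$. The derivative of $\psi$ is therefore $\ell(\tau)$. Projecting $s_2$ on $\varepsilon$ given $(G,X)$ shows that the information $\E s_1^2+\E s_2^2$ is at least $\E[\mu'\Gamma^{-1}\mu]$.

Conversely, take a bounded $\mu=\lambda+\tau$. Let $\varepsilon_M$ be $\varepsilon1\{|\varepsilon|\le M\}$ minus its conditional mean, and let $\Gamma_M=\E[\varepsilon\varepsilon_M'\mid G,X]$. By Assumption S, both $\Gamma_M$ and $\Var(\varepsilon_M\mid G,X)$ converge uniformly to $\Gamma$. The bounded score $s_2=\varepsilon_M'\Gamma_M^{-1}\mu$ has $\E[\varepsilon s_2\mid G,X]=\mu$, and its information tends to $\E[\mu'\Gamma^{-1}\mu]$. Bounded directions are dense, which gives the formula. With known time effects, set $\lambda=0$ throughout.
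\end{proof}

Without covariates, suppose $\sum_gu_g'(\lambda+\tau(g))=\ell(\tau)$ for all $\lambda$ and all $\tau\in\cS$. This says that $\sum_gu_g'\bar Z_g$ is unbiased on $\cS$. Lemma \ref{lem:bound} and the Cauchy--Schwarz inequality then give
\begin{equation}\label{eq:cs}
V(\cS)\le\sum_gu_g'\Gamma(g)u_g/\pi_g .
\end{equation}
I call the right side the scaled variance of the estimator.

\begin{lemma}\label{lem:angle}
Let $I$ and $J$ be squared inner-product norms on $\cT$ with $xJ\le I\le J$ for some $x\in(0,1]$. Let $\ell$ be a bounded linear functional that is not identically zero on the finite-dimensional subspace $\cH$. Put $R_I=\sup_{\cT}(\ell^2/I)\big/\sup_{\cH}(\ell^2/I)$, and define $R_J$ likewise. Then $R_I\le K(x,R_J)$.
\end{lemma}

\begin{proof}
Let $N=\ker\ell$. If $N=\{0\}$, then $R_I=1$. Otherwise, let $y$ minimize $J$ on $\{y\in\cH:\ell(y)=1\}$. Let $\alpha_I,\alpha_J\in(0,\pi/2]$ be the angles between $y$ and $N$ in the two inner products. Since
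\[
\sup_{\cT}\frac{\ell^2}{J}=\frac1{\inf_{w\in N}J(y-w)}=\frac1{J(y)\sin^2\alpha_J},\qquad \sup_{\cH}\frac{\ell^2}{J}=\frac1{J(y)},
\]
we have $R_J=1/\sin^2\alpha_J$. The first identity also holds for $I$, and $\sup_{\cH}\ell^2/I\ge1/I(y)$. Hence $R_I\le1/\sin^2\alpha_I$.

Take $w\in N$, scaled so that $I(w)=I(y)$, and let $\phi$ be its $I$-angle with $y$. Because $2\langle y,w\rangle_J\le(J(y)+J(w))\cos\alpha_J$,
\[
\tan^2\frac\phi2=\frac{I(y-w)}{I(y+w)}\ \ge\ x\,\frac{J(y-w)}{J(y+w)}\ \ge\ x\,\frac{1-\cos\alpha_J}{1+\cos\alpha_J}=x\tan^2\frac{\alpha_J}2 .
\]
Taking the infimum over $w$ gives $\tan^2(\alpha_I/2)\ge x\tan^2(\alpha_J/2)$. The result follows because $1/\sin^2\alpha=\kappa(\tan^2(\alpha/2))$ and $\kappa$ is decreasing on $(0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $\|\mu\|^2=\E[1\{G<\infty\}\mu'\Gamma^{-1}\mu]$. Taking $\lambda=0$ gives $I(\tau)\le\|\tau\|^2$. By the definition of $p_*$, the never-treated term in $I$ is at least $p_*\|\lambda\|^2/(1-p_*)$. By the triangle inequality,
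\begin{equation}\label{eq:cond}
I(\tau)\ \ge\ \inf_{a\ge0}\Big\{(\|\tau\|-a)^2+\frac{p_*}{1-p_*}a^2\Big\}=p_*\|\tau\|^2 .
\end{equation}
Apply Lemma \ref{lem:angle} with $J=\|\cdot\|^2$, for which $R_J=R_0$.
\end{proof}

The next lemma is where stationarity is used. It shows that the covariance between the data and the noise in the target defines a \emph{homogeneous} direction.

\begin{lemma}\label{lem:dir}
Let $k\in\{0,\infty\}$, and define $\tau^k_t(g)=\Cov(\eta_t,\xi_k^{(g)})$ for $2\le t\le T$. Then $\tau^0\in\cH_{\rm post}$, $\tau^\infty\in\cH_{\rm all}$ and $\ell(\tau^k)=v_k$. Moreover, for any real numbers $a_g$,
\[
\Big|\sum_ga_g\tau^k(g)\Big|_0^2\le\Var\Big(\sum_ga_g\xi_k^{(g)}\Big).
\]
\end{lemma}

\begin{proof}
By stationarity, $\tau^k_t(g)=\theta_{t-g}$ with $\theta_j=\Cov(\eta_j,\xi_k)$. For $k=\infty$ this is zero when $j<0$. Next, $\ell(\tau^k)=\sum_ec_e\sum_{j=0}^e\theta_j=\Cov(\xi_0,\xi_k)=v_k$. Finally, the left side of the inequality is the variance of the projection of $\sum_ga_g\xi_k^{(g)}$ on $\eta_2,\dots,\eta_T$.
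\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:es}]
Let $J(\tau)=\E|\tau|_0^2$. Since $\Gamma\succeq\Gamma_0$, we have $I\le J$. Since $\Gamma\preceq h\Gamma_0$, inequality \eqref{eq:cond}, applied to the common covariance $\Gamma_0$, gives $I\ge(p/h)J$. By Lemma \ref{lem:angle} it suffices to show that $R_J\le r$.

Under PT-Post put $k=0$ and $k(g)=0$. Under PT-All put $k=\infty$ and $k(g)=g-2$. Lemma \ref{lem:dir} gives $\ell(\tau^k)=v_k$ and $J(\tau^k)\le qv_k$. Hence
\[
\sup_{\cH}\ell^2/J\ \ge\ v_k/q .
\]
For a cohort with $g+e\le T$, the variable $\xi_{k(g)}^{(g)}$ involves only $\eta_2,\dots,\eta_T$. Let $w_g$ be its coefficient vector, so that $w_g'\Gamma_0w_g=v_{k(g)}$. Its entries at $t\ge g$ are those of $\xi_0^{(g)}$. Its entries at $t<g$ vanish under PT-Post, and they multiply zeros of $\tau$ under PT-All. So for every $\tau\in\cT$,
\[
\ell(\tau)=\frac{\E[1\{G+e\le T\}\,w_G'\tau(G,X)]}{q_c},\qquad
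\ell(\tau)^2\le J(\tau)\,\frac{\E[v_{k(G)}\mid G+e\le T]}{q_c},
\]
by the Cauchy--Schwarz inequality. Dividing the two bounds gives $R_J\le r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Balance gives $q_c=q$. For an autoregression of order at most $g_{\min}-2$, we have $v_{g-2}=v_\infty$ for every cohort. So $r=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Part (a).} Let $m=e+1$, and split the outcome changes into $2L+1$ consecutive blocks of length $m$. For $j=1,\dots,L$, a small cohort with share $a/L$ adopts at the start of block $j$. A large cohort with share $b$ adopts at the start of block $L+1$. Here $a+b=q$, and horizon $e$ is balanced.

To bound $V(\cT)$ from below, let $\lambda=-b/p$ on block $L+1$ and $\lambda=0$ elsewhere. Choose $\tau\in\cT_{\rm all}$ so that $\lambda+\tau$ equals one on each cohort's first treated block and zero on its later blocks. Only the never treated are untreated in block $L+1$. Hence $\ell(\tau)=m(q+b^2/p)/q$ and $I(\tau)\le m(q+b^2/p)$, so
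\[
V(\cT_{\rm post})\ge V(\cT_{\rm all})\ge m\,(q+b^2/p)/q^2 .
\]

To bound $V(\cH)$ from above, let $B_{g,j}$ be the sum of the entries of $\bar Z_g$ in block $j$. Label the small cohorts by $j$ and the large one by $*$. Let $B_{\rm rest}$ be the share-weighted mean of $B_{g,L+1}$ over all cohorts other than the large one, including the never treated. Define
\begin{align*}
\widetilde\psi_1&=\frac1L\sum_{j=1}^L(B_{j,j}-B_{\infty,j}),\\
\widetilde\psi_2&=B_{*,L+1}-B_{\rm rest}+\frac{a}{1-b}\cdot\frac1L\sum_{j=1}^L(B_{*,L+1+j}-B_{\infty,L+1+j}).
\end{align*}
In block $L+1$ the small cohorts are $1,\dots,L$ blocks past adoption. Under homogeneity, the last term of $\widetilde\psi_2$ therefore cancels their effects in $B_{\rm rest}$. So both estimators are unbiased on $\cH_{\rm post}\supset\cH_{\rm all}$.

They use disjoint blocks and are thus uncorrelated. Their scaled variances are $m/a+O(1/L)$ and $m/\{b(1-b)\}+O(1/L)$. Applying \eqref{eq:cs} to their inverse-variance weighted average gives
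\begin{equation}\label{eq:hom}
\limsup_{L\to\infty}V(\cH)\le\frac{m}{a+b(1-b)}=\frac m{q-b^2}.
\end{equation}
With $b=q/\sqrt2$ we obtain $\liminf R\ge(1+q/(2p))(1-q/2)=\kappa(p)$. Corollary \ref{cor:main} gives the reverse inequality.

\emph{Part (b).} Take $T=2$ and two covariate strata that contain equal masses of treated units. In the first, the never-treated share is $p$ and $\Gamma=h$. In the second, that share is $1-\epsilon>p$ and $\Gamma=1$. Then $p_*=p$, and ST($h$) holds with $\eta$ white noise of variance one.

By Lemma \ref{lem:bound}, the two stratum effects have bounds $\sigma_1=2h/(qp)$ and $\sigma_2=2/\{q(1-\epsilon)\}$. Also $V(\cT)=(\sigma_1+\sigma_2)/4$ and $V(\cH)=\sigma_1\sigma_2/(\sigma_1+\sigma_2)$. So $R=\kappa(\sigma_2/\sigma_1)$, which tends to $\kappa(p/h)$ as $\epsilon\to0$. With known time effects the stratum bounds are $2h/q$ and $2/q$, so $R_0=\kappa(1/h)$. This takes every value in $[1,\infty)$ as $h$ varies, and $K(p,R_0)=\kappa(p/h)$.

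\emph{Part (c).} Take $T=e+2$, with $\pi_2=q_c$ and $\pi_3=q-q_c$. The direction that equals one for cohort 2 and zero otherwise gives $V(\cT)\ge(e+1)/q_c$. Under homogeneity, estimate each $\theta_j$ with $j<e$ by the size-weighted average of the two cohorts' contrasts with the never treated, and estimate $\theta_e$ from cohort 2. In the sum of these estimators, the never-treated weights are at most one in absolute value before period $T$ and at most two in period $T$. By \eqref{eq:cs}, $V(\cH)\le e/q+1/q_c+(e+4)/p$. Let $e\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
Lemma \ref{lem:bound} holds, with the same proof, for the functional $\ell^\circ$ that corresponds to $ES^\circ(e)$. This functional agrees with $\ell$ on $\cH$. Minimizing over $\lambda$ gives
\[
I(\tau)=\sum_{g<g'}\pi_g\pi_{g'}\,|\tau(g)-\tau(g')|_0^2 .
\]
Let $w_g$ be as in the proof of Theorem \ref{thm:es}. It is supported on $t\le g+e$, so $w_g'\tau(g')=0$ for a clean pair and $\tau\in\cT_{\rm all}$. Therefore
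\[
C_e\,\ell^\circ(\tau)=\sum_{\rm clean}\pi_g\pi_{g'}\,w_g'\big(\tau(g)-\tau(g')\big).
\]
The Cauchy--Schwarz inequality yields $V(\cT)\le v_{g_{\min}-2}/C_e$.

For a clean pair, $\xi_\infty^{(g)}$ lies in the closed span of $\{\eta_t:t<g'\}$, so it is uncorrelated with $\xi_\infty^{(g')}$. By Lemma \ref{lem:dir}, $|\tau^\infty(g)-\tau^\infty(g')|_0^2$ is at most $2v_\infty$ for clean pairs and at most $4v_\infty$ for the others. Thus $I(\tau^\infty)\le v_\infty C_e(4/s_e-2)$, and $V(\cH)\ge v_\infty/\{C_e(4/s_e-2)\}$. This proves the bound.

For sharpness, use the design in the proof of Theorem \ref{thm:sharp}(a) with $e=0$. Let $\lambda=-1$ on block $L+1$ and zero elsewhere. Let $\lambda+\tau$ equal one on the first treated block of each small cohort, and zero in every other treated cell. Then $\tau_g(g)=1$ for every treated cohort, and $I(\tau)\le a+p$. So every convex average of the $ATT(g,g)$ has $V(\cT)\ge1/(a+p)$. By \eqref{eq:hom}, its price has lower limit at least $\{a+b(1-b)\}/(a+p)$. This tends to $1+b$ as $p\to0$ with $b$ fixed. Now let $b\to1$.
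\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Apply the autoregressive filter to $Z_t$ for each $t\ge g_{\min}$. All the required lags are observed. The filter is an invertible lower-triangular map, and it sends each of $\cT_{\rm all}$ and $\cH_{\rm all}$ onto itself. The filtered errors are the $\zeta_t$, which are uncorrelated with the periods before $g_{\min}$, where $\tau=0$. Inverting the filter expresses effects in terms of filtered effects with the same coefficients that express forecast errors in terms of innovations. In filtered coordinates, with $\mu=\lambda+\tau$, this gives
\[
\ell(\tau)=\sum_t\sum_{g\le t}\omega_gd_{t-g}\big(\mu_t(g)-\lambda_t\big),\qquad
I(\tau)=\inf_\lambda\sum_t\Big[\P(G>t)\lambda_t^2+\sum_{g\le t}\pi_g\mu_t(g)^2\Big],
\]
with sums over $g_{\min}\le t\le T$. On $\cT_{\rm all}$, the numbers $\lambda_t$ and $\mu_t(g)$, $g\le t$, are free. The formula for $V(\cT)$ is then the equality case of the Cauchy--Schwarz inequality.

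On $\cH_{\rm all}$ we have $\ell(\theta)=\sum_jd_j\theta_j$, and the information is $I_T(\theta)=\sum_{t\le T}\Var(\theta_{t-G})$. Here the variance is over $G$, and $\theta_j=0$ for $-\infty\le j<0$. For square-summable $\theta$, Parseval's identity shows that $I_T(\theta)$ increases to $I_\infty(\theta)=\sum_iy_i^2$, where $\sum_iy_ix^i=F(x)\sum_j\theta_jx^j$. The map $\theta\mapsto y$ is a bijection of one-sided square-summable sequences, and $\ell(\theta)=\sum_iy_i\sum_{j\ge i}d_j\gamma_{j-i}$. So the claimed limit equals $1/M$, where $M=\min\{I_\infty(\theta):\ell(\theta)=1\}$.

Let $\theta^T$ attain $M_T=\min\{I_T(\theta):\ell(\theta)=1\}=1/V(\cH)$. The sequence $M_T$ is nondecreasing and at most $M$. By \eqref{eq:cond}, $I_T(\theta)\ge pq\sum_{j\le T-g_{\max}}\theta_j^2$. So a subsequence of $\theta^T$ converges coordinatewise to a square-summable $\theta$ with $\ell(\theta)=1$. For each fixed $T_0$ we have $I_{T_0}(\theta)\le\lim_TM_T$. Letting $T_0\to\infty$ gives $M\le\lim_TM_T$.
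\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $n$ be the sample size. Cohort means are independent, so
\[
n\Var(\widehat\psi)=\frac{v_0}q+\frac{v_0z}p .
\]
Let $\bar\xi=\sum_g\pi_g\xi_0^{(g)}$, whose variance is $q^2v_0z$. By Lemma \ref{lem:dir},
\[
I(\tau^0)\le\sum_g\pi_g\Var\big(\xi_0^{(g)}-\bar\xi\big)=qv_0(1-qz).
\]
By \eqref{eq:cs}, $n\Var(\widetilde\psi)\ge\ell(\tau^0)^2/I(\tau^0)\ge v_0/\{q(1-qz)\}$. Neither variance depends on the means. The ratio is therefore at most
\[
\Big(1+\frac{qz}p\Big)(1-qz)=1+\frac{q^2}pz(1-z)\le1+\frac{q^2}{4p}=\kappa(p).
\]
The coefficients $\beta_j$ in \eqref{eq:twfe} are identified, because the never treated identify the time effects and every treated cohort is observed at event time $-1$. Their least squares estimators are linear in the $\bar Z_g$ and unbiased under \eqref{eq:twfe}. Since $c$ is arbitrary, the matrix inequality follows.

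For sharpness, take the design in the proof of Theorem \ref{thm:sharp}(a), with rational $b\to q/\sqrt2$ and i.i.d.\ errors in levels of variance one. Block sums now have variance two, and only adjacent blocks are correlated. So $z\to1/2$ as $L\to\infty$. The scaled variances of $\widetilde\psi_1$ and $\widetilde\psi_2$ tend to $2/a$ and $2/\{b(1-b)\}$, and their scaled covariance tends to zero. By the Gauss--Markov theorem, $\limsup n\Var(\widehat\beta_e)\le2/(q-q^2/2)$. Since $n\Var(\widehat{ES}(e))\to2/q+1/p$, the ratio tends to $\kappa(p)$.
\end{proof}

\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Armstrong, T. B., P. Kline and L. Sun (2025). Adapting to misspecification. \emph{Econometrica} 93.

Bloomfield, P. and G. S. Watson (1975). The inefficiency of least squares. \emph{Biometrika} 62, 121--128.

Borusyak, K., X. Jaravel and J. Spiess (2024). Revisiting event-study designs: Robust and efficient estimation. \emph{Review of Economic Studies} 91, 3253--3285.

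Callaway, B. and P. H. C. Sant'Anna (2021). Difference-in-differences with multiple time periods. \emph{Journal of Econometrics} 225, 200--230.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60, 567--596.

Chen, X., P. H. C. Sant'Anna and H. Xie (2025). Efficient difference-in-differences and event study estimators. arXiv:2506.17729.

Chiu, A., X. Lan, Z. Liu and Y. Xu (2023). What to do (and not to do) with causal panel analysis under parallel trends: Lessons from a large reanalysis study. arXiv:2309.15983.

Goldsmith-Pinkham, P., P. Hull and M. Koles\'ar (2024). Contamination bias in linear regressions. \emph{American Economic Review} 114, 4015--4051.

Harmon, N. A. (2023). Difference-in-differences and efficient estimation of treatment effects. Working paper.

Horn, R. A. and C. R. Johnson (2013). \emph{Matrix Analysis}, 2nd ed. Cambridge University Press.

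Hull, P. (2026). How different are different differences-in-differences? A large-scale meta-analysis. arXiv:2610.39995.

Kennedy-Shaffer, L. (2024). A generalized difference-in-differences estimator for randomized stepped-wedge and observational staggered adoption settings. arXiv:2405.08730.

Kwon, S. and L. Sun (2026). Estimating treatment effects under bounded heterogeneity. arXiv:2510.05454.

Lal, A. (2025). When can we get away with using the two-way fixed effects regression? arXiv:2503.05125.

Sun, L. and S. Abraham (2021). Estimating dynamic treatment effects in event studies with heterogeneous treatment effects. \emph{Journal of Econometrics} 225, 175--199.

Tukey, J. W. (1948). Approximate weights. \emph{Annals of Mathematical Statistics} 19, 91--92.

\emph{What staggered difference-in-differences summaries estimate: Aggregation, binning, and composition} (2026). arXiv:2612.31780.

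\end{document}
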